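# The Exact Cost of an Unknown Horizon for the Last Iterate under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider smooth convex minimization with stochastic gradients whose noise has a bounded $p$th moment, $1<p\le2$. Put $\alpha=(p-1)/p$ and $\beta=2(p-1)/(3p-1)$. Peng, Tang and Jia (2026) proved that the last iterate of clipped SGD has error $O(t^{-\beta}\log^4(t/\delta))$ at all times with probability $1-\delta$. They also proved that no rule that stays in place on a zero gradient has a better exponent. We determine the optimal time-uniform error of such rules up to a constant factor: it is
$$t^{-\beta}+\bigl(\log(e/\delta)/t\bigr)^{\alpha}.$$
The leading term involves neither $\log t$ nor $\delta$. It is attained by projected SGD with a limit on how often gradients of each size are accepted. For unprojected clipped SGD with a deterministic schedule, a logarithmic loss is unavoidable: a regular envelope $h(t)t^{-\beta}$ is attainable if and only if $\sum_t t^{-1}h(t)^{-(3p-1)/2}<\infty$. Finally, we solve the fixed-time problem that Peng, Tang and Jia left open. For $\beta<r\le\alpha$, the optimal exponent $c$ in a horizon-free bound $\tilde O(\delta^{-c}t^{-r})$ is $(3p-1)(r-\beta)/p$.

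## 1 Introduction

A user who monitors a stochastic gradient run and decides from the trajectory when to stop needs an error bound that covers every step at once. When the gradients are heavy-tailed, the usual method is clipped SGD,
$$x_{t+1}=x_t-\eta_t\operatorname{clip}(g_t,\lambda_t),\qquad \operatorname{clip}(g,\lambda)=\min\{1,\lambda/\|g\|\}\,g .$$
If the horizon $T$ is known, its last iterate attains the statistical rate $(\log(1/\delta)/T)^\alpha$ on smooth convex objectives (Liu, 2026; Jiang et al., 2026). For an unknown horizon, Chezhegov et al. (2026) obtained the exponent $2(p-1)/(3p)$.

Peng, Tang and Jia (2026, Theorem 2), henceforth PTJ, improved this to the time-uniform bound
$$f(x_{t+1})-f^\star\le C_p\,R\max\{LR,\sigma\}\;t^{-\beta}\log^4(100t^2/\delta).\tag{1}$$
Here $L$ is the smoothness constant, $R$ bounds the initial distance, and $\sigma$ is the noise level. They showed that $\beta$ is the optimal exponent for all rules that cannot advance on a zero gradient. To our knowledge, (1) is the best available bound for such rules.

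PTJ (Appendix C) leave open the sharp logarithmic factors and the dependence on the problem parameters. They also ask for the optimal exponent $c^\star(r)$ in fixed-time bounds $\tilde O(\delta^{-c}t^{-r})$, for which they prove
$$r-\beta\le c^\star(r)\le\frac{3p-1}{p-1}(r-\beta).\tag{2}$$

### 1.1 Main Results

We first replace (1) by a bound that is optimal up to a constant (Theorems 1 and 2). For $p=2$ and $\sigma\ge LR$, it is the minimum of $LR^2$ and
$$\frac{L^{1/5}R^{6/5}\sigma^{4/5}}{t^{2/5}}+\sigma R\sqrt{\frac{\log(e/\delta)}{t}}.$$
The second term is the known-horizon rate. Thus an unknown horizon costs one additive term, which does not depend on the confidence level.

The algorithm behind this bound is adaptive and projects onto the ball of radius $R$ about $x_1$. For the method that PTJ analyze, we characterize the attainable envelopes by a series test (Theorem 3). The power $4$ of $\log t$ in (1) can be lowered to any number above $2/(3p-1)$, but not to $2/(3p-1)$ itself.

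For fixed-time guarantees, we show that the optimal error is $\min\{t^{-\beta},t^{-\alpha}\delta^{-\alpha^2}\}$ up to logarithmic factors (Theorems 4 and 5). This determines $c^\star(r)$, which equals neither end of (2).

| Guarantee ($p=2$) | PTJ | This paper | Thm. |
|---|---|---|---|
| All times, rules that stay in place on a zero gradient | $t^{-2/5}\log^4(t/\delta)$; exponent optimal | $\Theta\bigl(t^{-2/5}+\sqrt{\log(e/\delta)/t}\bigr)$ | 1, 2 |
| All times, deterministic clipped SGD, fixed $\delta$ | $t^{-2/5}\log^4t$ | $t^{-2/5}\log^at$ if and only if $a>2/5$ | 3 |
| One fixed time, error $\tilde O(\delta^{-c}t^{-1/2})$ | $1/10\le c^\star\le1/2$ | $c^\star=1/4$ | 4, 5 |

### 1.2 Techniques and Organization

Under ordinary clipping, a burst of $k$ large gradients can move the iterate by $k\eta\lambda$. We sort gradients into dyadic size classes and limit the acceptance rate of each class. A burst then costs only $O(\eta\lambda)$, and rejections are rare enough to leave the order of the bias unchanged.

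To pass from this noise estimate to the last iterate, we track distances to sublevel sets over geometrically shrinking blocks. Each block is charged for the deviation that actually occurs in it, so the confidence cost is paid only once.

At a fixed time, a long step is harmless if it has been corrected before the output is read. Our second algorithm therefore raises its step size briefly after each long step. The matching lower bound ties progress in one coordinate to displacements in other coordinates, which can be corrected only on rare rounds.

Sections 3 and 4 state the results. Appendix A discusses related work and the ideas we borrow. Appendices B–F contain the proofs.

## 2 Problem Setting

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. It has a minimizer $x^\star$ with $\|x_1-x^\star\|\le R$.

**Assumption 2 (Oracle).** The query $x_t$ is $\mathcal F_{t-1}$-measurable and the answer $g_t$ is $\mathcal F_t$-measurable. With $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$,
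$$\mathbb E_{t-1}g_t=\nabla f(x_t),\qquad \mathbb E_{t-1}\|g_t-\nabla f(x_t)\|^p\le\sigma^p.$$

These are the assumptions of PTJ. An *instance* is an objective and an oracle satisfying them, in any finite dimension. We write
$$G_t=f(x_t)-f^\star,\qquad q=\frac p{p-1},\qquad Q=\max\{LR,\sigma\},\qquad\kappa=\Bigl(\frac Q{LR}\Bigr)^q.$$
Then $\alpha=1/q$ and $\beta=1/(q+1/2)$.

A *rule* computes $x_{t+1}$ measurably from $g_1,\dots,g_t$ and an independent seed. It may use $L,R,\sigma,p$ and a confidence input. As in PTJ, it is *gradient-only* if $x_{t+1}=x_t-c_tg_t$ for a scalar $c_t\ge0$, which may depend on $g_t$. We call it *idle* if $x_{t+1}=x_t$ whenever $g_t=0$. Gradient-only rules are idle.

A positive deterministic sequence $(b_t)$ is a *$\delta$-envelope* of a rule if, on every instance,
$$\mathbb P\{G_{t+1}\le b_t\text{ for all }t\ge1\}\ge1-\delta .$$

Measuring $x-x_1$ in units of $R$ and $f$ in units of $LR^2$ gives $x_1=0$ and $L=R=1$, with noise level $\sigma/(LR)$. Algorithms and proofs use these units. For $T\in\{1,2,4,\dots\}$, *epoch $T$* consists of rounds $T,\dots,2T-1$. Unless stated otherwise, $C$, $C_p$ and $c_p$ are positive constants depending only on $p$.

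## 3 Unknown Horizon: Time-Uniform Guarantees

Define
$$\varepsilon_t(\delta)=\min\Bigl\{1,\ \Bigl(\frac\kappa t\Bigr)^\beta+\Bigl(\frac{\kappa\log(e/\delta)}t\Bigr)^\alpha\Bigr\}.$$

### 3.1 An Upper Bound without Logarithms of Time

**Algorithm 1 (Rate-limited SGD).** The input is $\delta_0\in(0,1]$. Let $\Pi$ be the projection onto the unit ball. At the start of epoch $T$, set
$$\epsilon_T=\Bigl(\frac\kappa T\Bigr)^\beta+\Bigl(\frac{\kappa\log(e/\delta_0)}T\Bigr)^\alpha,\qquad\eta=\frac1{T\epsilon_T},\qquad\lambda=\kappa\epsilon_T^{1-q}.$$
For each integer $i\ge0$, set $B_i=0$ and $\rho_i=8(6Q2^i/\lambda)^p$. A gradient $g$ has *class $i$* if $2^{-i-1}\lambda<\|g\|\le2^{-i}\lambda$. In each round $t$ of the epoch:

1. If $g_t$ has some class $i\ge0$ and $B_i\le i$, accept it: set $x_{t+1}=\Pi(x_t-\eta g_t)$ and increase $B_i$ by $1$.
2. Otherwise set $x_{t+1}=x_t$.
3. Replace every $B_i$ by $(B_i-\rho_i)_+$.

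A counter with $\rho_i\ge1$ ends every round at zero, so only finitely many counters are stored. The rule is idle. In one dimension it is also gradient-only.

**Theorem 1 (Time-uniform upper bound).** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$.

(i) Run Algorithm 1 with $\delta_0=\delta$. With probability at least $1-\delta$, for all $t\ge1$,
$$G_{t+1}\le C_pLR^2\varepsilon_t(\delta).$$

(ii) Run Algorithm 1 with $\delta_0=1$, so that it uses no confidence input. With probability at least $1-\delta$, for all $t\ge1$,
$$G_{t+1}\le C_pLR^2\Bigl[\Bigl(\frac\kappa t\Bigr)^\beta+\log^{2\alpha}\Bigl(\frac e\delta\Bigr)\Bigl(\frac\kappa t\Bigr)^{2\alpha-\beta}\Bigr].$$

Since $2\alpha-\beta>\beta$, letting $\delta\downarrow0$ in (ii) gives $\limsup_t(t/\kappa)^\beta G_{t+1}\le C_pLR^2$ almost surely. The coefficient $LR^2\kappa^\beta=RQ\kappa^{\beta-\alpha}$ is also smaller than the coefficient $RQ$ in (1) whenever $\sigma>LR$.

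### 3.2 A Matching Lower Bound

A rule can favor one particular time at the expense of earlier times. Optimality must therefore be stated for envelopes as a whole.

**Theorem 2 (Time-uniform lower bound).** Let $\sigma\ge LR$, $0<\delta\le1/4$, $A\ge1$ and $N\ge1$. Suppose an idle rule has a $\delta$-envelope with $b_t\le A\,LR^2\varepsilon_t(\delta)$ for all $t\le N$. Then
$$b_N\ge c_pA^{-\alpha/2}LR^2\varepsilon_N(\delta).$$
For $0<\sigma<LR$, the same holds with a constant that also depends on $\sigma/(LR)$.

Thus an envelope that is nowhere worse than that of Theorem 1(i) is nowhere better by more than a constant factor. The proof uses only one-dimensional instances with i.i.d. additive noise.

### 3.3 Clipped SGD with a Deterministic Schedule

**Theorem 3 (Series test).** Let $L=R=\sigma=1$. Let $h:\mathbb N\to[1,\infty)$ be nondecreasing, with $h(t)=O(t^\gamma)$ for some $\gamma<\beta$. Put $b_t=h(t)t^{-\beta}$. For unprojected clipped SGD with deterministic $\eta_t\ge0$ and $\lambda_t>0$, the following are equivalent.

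(a) $\displaystyle\sum_{t\ge1}\frac1{t\,h(t)^{(3p-1)/2}}<\infty$.

(b) A single schedule has, for every $\delta\in(0,1)$, a constant multiple of $(b_t)$ as a $\delta$-envelope.

(c) For some $\delta\in(0,1)$, some schedule has a constant multiple of $(b_t)$ as a $\delta$-envelope.

*Idea of the proof.* In epoch $T$, sufficient progress requires $\eta\gtrsim1/(Tb_T)$, while avoiding overshoot requires $\eta\lambda\lesssim\sqrt{b_T}$. The clipping bias can then move the iterate by $T\eta\lambda^{1-p}\gtrsim h(T)^{-(3p-1)/2}$. Condition (a) says that these displacements are summable. The projection in Algorithm 1 prevents them from accumulating.

## 4 Unknown Horizon: Fixed-Time Guarantees

In this section $L=R=\sigma=1$. Define
$$\psi_t(\delta)=\min\{t^{-\beta},\ t^{-\alpha}\delta^{-\alpha^2}\}.$$

**Algorithm 2 (Two-speed clipped SGD).** The input is $\delta\in(0,1)$. At the start of epoch $T$, reset a counter to $Z_T=0$ and set
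$$\ell=\log\frac{eT}\delta,\qquad\Lambda=500\ell^3,\qquad\theta=\max\{\delta,T^{-p/(3p-1)}\},\qquad\Delta=\frac{\theta^\alpha}\Lambda,$$
$$\eta=\frac1{3\Lambda T\psi_T(\delta)},\qquad\bar\eta=\eta\Bigl(\frac\Lambda\theta\Bigr)^{1/p},\qquad\bar v=\frac\Delta{T\theta}.$$
Round $t$ is *slow*, with $\eta_t=\eta$, if $Z_t=0$. Otherwise it is *fast*, with $\eta_t=\bar\eta$. The update is
$$u_t=\operatorname{clip}(\eta_tg_t,\Delta),\qquad x_{t+1}=x_t-u_t,\qquad Z_{t+1}=(Z_t-1)_++\Bigl\lfloor\frac{\|u_t\|^2}{4\bar v}\Bigr\rfloor.$$

This rule is horizon-free and gradient-only in every dimension.

**Theorem 4 (Fixed-time upper bound).** On every instance and for every deterministic $t\ge1$, Algorithm 2 satisfies
$$\mathbb P\bigl\{G_{t+1}\le C_p\,\psi_t(\delta)\log^3(et/\delta)\bigr\}\ge1-\delta.$$

**Theorem 5 (Fixed-time lower bound).** Let $0<\delta\le1/4$, $N\ge1$ and $\epsilon>0$. Suppose a gradient-only rule satisfies $\mathbb P\{G_{t+1}>\epsilon\sqrt{N/t}\}\le\delta$ for each $t\le N$ on every instance. Then $\epsilon\ge c_p\psi_N(\delta)$.

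Following PTJ, let $c^\star(r)$ be the infimum of the exponents $c$ for which some family of gradient-only rules, indexed by $\delta$, has the fixed-time bound $At^{-r}\delta^{-c}\log^m(et/\delta)$. Here $A$ and $m\ge0$ do not depend on $t$, $\delta$ or the instance.

**Corollary 6.** For every $r\in(\beta,\alpha]$,
$$c^\star(r)=\frac{3p-1}p\,(r-\beta).$$

*Proof.* Bound the minimum defining $\psi_t$ by a geometric mean with weight $(r-\beta)/(\alpha-\beta)$ on its second term. Since $\alpha^2/(\alpha-\beta)=(3p-1)/p$, Theorem 4 gives the upper bound.

For the lower bound, take $\delta=N^{-p/(3p-1)}$, so that $\psi_N(\delta)=N^{-\beta}$. As $r\le1/2$, Theorem 5 applies for large $N$ with $\epsilon=AN^{-r}\delta^{-c}\log^m(eN/\delta)$. Letting $N\to\infty$ gives $cp/(3p-1)\ge r-\beta$. ∎

## 5 Discussion

The results separate three losses caused by an unknown horizon. Every idle rule pays the additive term $t^{-\beta}$ for a time-uniform guarantee. Deterministic unprojected schedules pay a further logarithmic factor because clipping bias accumulates. At a fixed time, gradient-only rules recover the exponent $\alpha$ at the price $\delta^{-\alpha^2}$.

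Several questions remain. We do not know whether an unprojected adaptive rule can match Theorem 1 when $d\ge2$. Our dependence on $\sigma/(LR)$ is proved sharp only for $\sigma\ge LR$. The necessity part of Theorem 3 uses time-dependent noise, which Assumption 2 permits, so it does not settle the i.i.d. case. Theorems 4 and 5 differ by a cubed logarithm, and Theorem 5 uses instances of logarithmic dimension.

## Appendix A. Related Work

**Unknown horizons.** The exponent $\beta$, the class of gradient-only rules and the first-crossing argument are due to PTJ, whose hard objectives build on Kornowski and Shamir (2024). Our proof of Theorem 2 is their argument with $\sigma$ and $\delta$ tracked. The new part of that matching pair is Theorem 1. PTJ also show that querying at a running average attains the exponent $\alpha$; such a method is not idle.

Under sub-Gaussian noise, Li et al. (2026) prove that deterministic SGD schedules attain $h(t)/\sqrt t$ exactly when $\sum_jh(2^j)^{-2}<\infty$. Theorem 3 is modeled on their statement, but its series comes from clipping bias rather than accumulated variance. We also follow them in using dyadic epochs and passing an endpoint bound from each epoch to the next. They obtain an additive separation of $\log t$ and $\log(1/\delta)$ by a different, weighted argument.

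Under finite variance, Ou et al. (2026) show that $1/3$ is the optimal almost sure exponent for bounded predictable step sizes on smooth objectives with a stationary minimizer. Their class excludes clipping.

**Last-iterate analysis.** Comparing the last iterate with earlier iterates over shrinking suffixes goes back to Shamir and Zhang (2013) and Jain et al. (2019). Beretta et al. (2026) use sublevel intervals to control a one-dimensional run after it reaches a good iterate. Inequality (4) below is a projected form of PTJ's Lemma 10, and Lemma 8(b) plays the role of their Lemma 15.

**Other tools.** The exponential supermartingale in Lemma 8(b) is that of Bercu and Touati (2008). Each counter in Algorithm 1 is a leaky bucket, a standard device in network traffic control (Turner, 1986).

## Appendix B. Last-Iterate Calculations and Concentration

Throughout this appendix, $L=1$ and $X$ is a closed convex set containing $x_1$ and $x^\star$. The iterates satisfy
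$$x_{t+1}=\Pi_X(x_t-u_t),\qquad e_t:=u_t-\eta_t\nabla f(x_t),$$
where $u_t$ is adapted and $\eta_t\in(0,1/2]$ is predictable. For $c\ge0$, let $X_c=\{x\in X:f(x)-f^\star\le c\}$.

Smoothness gives $\|\nabla f(z)\|^2\le2(f(z)-f^\star)$. Expanding $f$ about the point of $X_c$ nearest to $x$ therefore yields
$$f(x)-f^\star\le2c+\operatorname{dist}(x,X_c)^2.\tag{3}$$

### B.1 Three Energies

An *energy from time $s$* is a nonnegative predictable process $(P_t)_{t\ge s}$ such that
$$P_{t+1}\le P_t+2\langle e_t,w_t\rangle+2\|e_t\|^2$$
for some predictable $w_t$ with $\|w_t\|^2\le P_t$.

**Lemma 7.** Let $c\ge0$ be $\mathcal F_{s-1}$-measurable. The following are energies from time $s$:

(a) $\|x_t-x^\star\|^2+2\sum_{s\le i<t}\eta_iG_{i+1}$;

(b) $\operatorname{dist}(x_t,X_c)^2+2\sum_{s\le i<t}\eta_i(G_{i+1}-c)_+$;

(c) $\operatorname{dist}(x_t,X_c)^2\,\mathbf 1\{\min_{s\le i\le t}G_i\le c\}$, which vanishes at $t=s$.

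*Proof.* Write $x=x_t$ and $y=x_{t+1}$, and let $z\in X$. The projection inequality, smoothness and convexity give
$$2\langle u_t,y-z\rangle\le\|x-z\|^2-\|y-z\|^2-\|x-y\|^2,$$
$$f(y)-f(z)\le\langle\nabla f(x),y-z\rangle+\tfrac12\|x-y\|^2.$$
Combining these with $2\langle e_t,x-y\rangle\le2\|e_t\|^2+\frac12\|x-y\|^2$ and $\eta_t\le1/2$, we get
$$\|y-z\|^2+2\eta_t\bigl(f(y)-f(z)\bigr)\le\|x-z\|^2+2\langle e_t,z-x\rangle+2\|e_t\|^2.\tag{4}$$

Taking $z=x^\star$ proves (a).

For (b), let $z$ be the projection of $x$ onto $X_c$. If $y\notin X_c$, the left side of (4) is at least $\operatorname{dist}(y,X_c)^2+2\eta_t(G_{t+1}-c)_+$. If $y\in X_c$, this quantity is zero, and the right side of (4) is nonnegative.

For (c), take $w_t=0$ before the first visit to $X_c$. From that visit on, use the inequality just proved. ∎

### B.2 Maximal Bounds

**Lemma 8.** Fix a time $s$ and a number $k\ge1$. All probabilities are conditional on $\mathcal F_{s-1}$. In (a) and (b), sums run over $s\le t<n$.

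(a) Let $U_t\in[0,B]$ be adapted, with $B$ deterministic. With probability at least $1-e^{-k}$, for all $n$,
$$\sum U_t\le2\sum\mathbb E_{t-1}U_t+kB.$$

(b) Let $P$ be an energy from time $s$. Write $e_t=M_t+Y_t$, where the $M_t$ are square-integrable martingale differences, and fix $\rho>0$. With probability at least $1-e^{-k}$, we have $\sqrt{P_n}\le\sqrt{P_s}+8\rho$ for every $n$ such that
$$\sum\bigl(\|M_t\|^2+\mathbb E_{t-1}\|M_t\|^2\bigr)\le\rho^2/k,\qquad\sum\|Y_t\|\le\rho.\tag{5}$$

(c) Suppose $\eta_t=\eta$ and $\mathbb E_{t-1}\|g_t\|^p\le\Gamma^p$ for $s\le t<s+m$. Fix an energy $P$ and numbers $\theta>0$, $y\ge0$. Put $\tilde g_t=g_t\mathbf 1\{\|g_t\|\le\theta\}$. Outside an event of probability $2e^{-k}$, the inequality $\sum_{s\le t<s+m}\|u_t/\eta-\tilde g_t\|\le y$ implies
$$\max_{s\le t\le s+m}\sqrt{P_t}\le\sqrt{P_s}+16\eta\bigl(k\theta+m\Gamma^p\theta^{1-p}+y\bigr).$$

*Proof.* (a) Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum(U_t-2\mathbb E_{t-1}U_t)/B$ is a supermartingale. Apply Ville's inequality.

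(b) Put $\Psi_t=\sqrt{P_t+\rho^2}$ and $\xi_t=\langle M_t,w_t\rangle/\Psi_t$, so that $|\xi_t|\le\|M_t\|$. By concavity of the square root,
$$\Psi_{t+1}\le\Psi_t+\xi_t+\|Y_t\|+2\bigl(\|M_t\|^2+\|Y_t\|^2\bigr)/\rho.$$
Under (5), this gives $\sqrt{P_n}\le\sqrt{P_s}+6\rho+\sum\xi_t$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
$$\exp\sum\Bigl(a\xi_t-\frac{a^2}2\bigl(\xi_t^2+\mathbb E_{t-1}\xi_t^2\bigr)\Bigr)$$
is a supermartingale. Take $a=k/\rho$. By Ville's inequality, with probability at least $1-e^{-k}$ we have $\sum\xi_t\le3\rho/2$ whenever (5) holds.

(c) Take $M_t=\eta(\tilde g_t-\mathbb E_{t-1}\tilde g_t)$. Then
$$\|M_t\|\le2\eta\theta,\qquad\mathbb E_{t-1}\|M_t\|^2\le\eta^2\Gamma^p\theta^{2-p},\qquad\|\mathbb E_{t-1}\tilde g_t-\nabla f(x_t)\|\le\Gamma^p\theta^{1-p}.$$
By (a), outside an event of probability $e^{-k}$, the first sum in (5) is at most $\eta^2(3m\Gamma^p\theta^{2-p}+4k\theta^2)$. Apply (b) with $\rho=2\eta(k\theta+m\Gamma^p\theta^{1-p}+y)$. ∎

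The proof of (b) uses only the energy inequality, so it applies to any adapted sequence in place of $e_t$.

### B.3 From Windows to the Last Iterate

Consider an epoch with constant step size $\eta$. A positive deterministic function $\omega(m,k)$ is a *modulus* if
$$\mathbb P\Bigl\{\max_{s\le t\le s+m}\sqrt{P_t}>\sqrt{P_s}+\eta\,\omega(m,k)\Bigm|\mathcal F_{s-1}\Bigr\}\le e^{-k}$$
for every window of rounds $s,\dots,s+m-1$ in the epoch, every integer $k\ge1$, and every energy $P$ from time $s$.

**Proposition 9.** Suppose epoch $T$ has step size $\eta\in[1/T,1/2]$ and modulus $\omega$, and that $\|x_T-x^\star\|\le D$. For $z\ge1$, put $K=8(z+\log(2\eta T))$ and
$$\mathcal E=\sup\Bigl\{\eta\sum_j\frac{\omega(m_j,k_j)^2}{m_j}:\ \sum_jm_j\le T,\ \ \sum_j\frac1{m_j}\le8\eta,\ \ \sum_jk_j\le K\Bigr\},$$
where the supremum is over finite sequences of positive integers. With probability at least $1-e^{-z}$,
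$$G_{2T}\le\frac{4D^2}{\eta T}+8\mathcal E,\qquad\max_{T\le t\le2T}G_t\le2G_T+8\mathcal E.$$

*Proof.* *One block.* Consider a window of $m$ rounds starting at $s$. Let $c,r\ge0$ be $\mathcal F_{s-1}$-measurable, with $\operatorname{dist}(x_s,X_c)\le r$. For an integer $k\ge1$, put
$$r'=\eta\,\omega(m,k),\qquad c'=c+\frac{(r+r')^2}{2\eta m}.\tag{6}$$
Call $k$ *successful* if $\operatorname{dist}(x_t,X_c)\le r+r'$ for all $s\le t\le s+m$, and $\operatorname{dist}(x_{s+m},X_{c'})\le r'$.

Apply the modulus to the energy of Lemma 7(b) at level $c$. This gives the first requirement, and it shows that some iterate of the block has gap at most $c'$. The energy of Lemma 7(c) at level $c'$ then gives the second requirement. So $k$ fails with conditional probability at most $2e^{-k}$.

The least successful integer $k^*$ is thus almost surely finite. It is $\mathcal F_{s+m-1}$-measurable, and
$$\mathbb E_{s-1}e^{k^*/2}\le e^{1/2}+\sum_{k\ge2}2e^{1-k/2}\le e^2.\tag{7}$$

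*A chain of blocks.* Let $m_0$ be the power of two with $1/2<\eta m_0\le1$. It divides $T$. Fix an integer $1\le n\le T/m_0$. Set $n_1=n$ and $n_{j+1}=\lfloor n_j/2\rfloor$, stopping at $n_J=1$. Split the first $nm_0$ rounds of the epoch into consecutive blocks of lengths $m_j=\lceil n_j/2\rceil m_0$. Then
$$m_J=m_0,\qquad m_j\le3m_{j+1},\qquad\sum_j\frac1{m_j}\le\frac4{m_0}\le8\eta,\qquad J\le1+\log_2n.$$

Start from an $\mathcal F_{T-1}$-measurable pair $(c_1,r_1)$ with $\operatorname{dist}(x_T,X_{c_1})\le r_1$. In block $j$, let $k_j$ be the least successful integer, and define $(c_{j+1},r_{j+1})$ from $(c_j,r_j)$ by (6). By (3) and $\eta m_J\le1$, every iterate of the last block satisfies
$$G_t\le2c_J+(r_J+r_{J+1})^2\le2c_{J+1}\le2c_1+\frac{2r_1^2}{\eta m_1}+8\eta\sum_j\frac{\omega(m_j,k_j)^2}{m_j}.\tag{8}$$
The last step sums (6) and uses $m_j\le3m_{j+1}$.

*All chains.* Use $(c_1,r_1)=(G_T,0)$ for every $n$. Use one more chain with $n=T/m_0$ and $(c_1,r_1)=(0,D)$; it has $m_1\ge T/2$. This makes at most $4\eta T$ chains.

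By (7), each chain has $\sum_jk_j\le4J+2z+2\log(4\eta T)\le K$, except with probability $e^{-z}/(4\eta T)$. A union bound and (8) finish the proof. ∎

### B.4 Confining an Unprojected Run

Given $D\ge1$ and an unprojected rule, its *confined run* adds a projection onto $X=\{x:\|x-x^\star\|\le D\}$ after every step. This run is used only in the analysis. It receives the same gradients as the original run while the two trajectories agree, and exact gradients afterwards.

The confined run satisfies Assumption 2. For $\sigma=1$, it also satisfies $\mathbb E_{t-1}\|g_t\|^p\le(1+D)^p$. The two runs agree forever if the original stays in $X$, or if the confined run stays in the interior of $X$.

## Appendix C. Proof of Theorem 1

On the unit ball, $\|\nabla f(x_t)\|\le2$ and $G_t\le2$. Hence $\mathbb E_{t-1}\|g_t\|^p\le\Gamma^p$ with $\Gamma=3Q$. Also $T\epsilon_T\ge2\sqrt T$, so $\eta\le1/2$. We apply Appendix B with $u_t=\eta g_t$ on accepted rounds and $u_t=0$ otherwise.

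**Lemma 10.** Every epoch of Algorithm 1 has the modulus
$$\omega(m,k)=C\bigl(\Gamma m^{1/p}k^\alpha+\lambda+m\Gamma^p\lambda^{1-p}\bigr).$$

*Proof.* Fix a window of $m$ rounds and condition on its past.

*Acceptances.* The counter $B_i$ stays in $[0,i+1]$ and loses at most $\rho_i$ per round. So the window contains at most $i+1+m\rho_i$ accepted gradients of class $i$.

*Rejections.* A class with $\rho_i\ge1$ is never rejected. Fix a class with $\rho=\rho_i<1$. Let $I_t^+$ and $I_t^-$ indicate that a gradient of this class is accepted or rejected in round $t$. Markov's inequality gives $\mathbb E_{t-1}(I_t^++I_t^-)\le\rho/8$.

Let $y_t\in[e^{-i},e]$ be the value of $\exp(B_i-i)$ at the start of round $t$. Then
$$y_{t+1}=\max\{y_te^{I_t^+-\rho},e^{-i}\}\le y_te^{I_t^+-\rho}+\rho e^{-i}.$$
A rejection requires $y_t>1$. Checking acceptance, rejection and no arrival separately gives
$$e^{I_t^-}(1+y_{t+1})\le1+y_te^{-\rho}+4y_t(I_t^++I_t^-)+3\rho e^{-i}.$$
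Since $e^{-\rho}+\rho/2\le1$, the conditional mean of the right side is at most $(1+y_t)\exp(3\rho e^{-i})$. Iterating over the window,
$$\mathbb E\exp\Bigl(\sum_tI_t^-\Bigr)\le(1+e)\exp(3m\rho_ie^{-i}).\tag{9}$$

*Comparison with one truncation level.* Let $i_0\ge0$ be the least integer with $\theta:=2^{-i_0}\lambda\le\Gamma(m/k)^{1/p}$. By (9) and a union bound, with probability at least $1-e^{-k}$, every class $i\ge i_0$ has at most
$$3m\rho_ie^{-i}+k+(i-i_0)+2$$
rejections.

The vectors $u_t/\eta$ and $\tilde g_t=g_t\mathbf 1\{\|g_t\|\le\theta\}$ differ only at acceptances of classes $i<i_0$ and rejections of classes $i\ge i_0$. On the event above,
$$\begin{aligned}\sum_t\|u_t/\eta-\tilde g_t\|&\le\sum_{i<i_0}2^{-i}\lambda\,(i+1+m\rho_i)+\sum_{i\ge i_0}2^{-i}\lambda\,(3m\rho_ie^{-i}+k+i-i_0+2)\\&\le C\bigl(\lambda+m\Gamma^p\theta^{1-p}+k\theta\bigr).\end{aligned}$$
Here we used $2^{-i}\lambda\rho_i=2^{p+3}\Gamma^p\lambda^{1-p}2^{i(p-1)}$, together with $1<2^{p-1}<e$ and $\theta\le\lambda$.

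Either $\theta=\lambda$ or $\theta>\Gamma(m/k)^{1/p}/2$. In both cases,
$$k\theta+m\Gamma^p\theta^{1-p}\le3\Gamma m^{1/p}k^\alpha+m\Gamma^p\lambda^{1-p}.$$
Lemma 8(c) now gives the claim with failure probability $3e^{-k}$. Replacing $k$ by $k+2$ changes only $C$. ∎

*Proof of Theorem 1.* Put $\ell=\log(e/\delta)$. Define $\epsilon_t$ for every $t$ by the formula in Algorithm 1, and let
$$\bar\epsilon_t=\epsilon_t+(\kappa\ell/t)^{2\alpha}/\epsilon_t.$$

Consider an epoch with $\epsilon=\epsilon_T\le1$. Then $T\ge\kappa$, and
$$1\le\eta T=\frac1\epsilon\le\frac T\kappa,\qquad\eta\lambda=\frac\kappa{T\epsilon^q}\le\sqrt\epsilon,\qquad\Gamma^p\lambda^{1-p}=3^p\epsilon.$$
Apply Proposition 9 with $D=2$ and $z=\log(eT/(\kappa\delta))$. The failure probabilities of these epochs sum to at most $2\delta/e$, and $K\le C(\ell+\log(T/\kappa))$.

Since $2/p-1=1-2\alpha$, Hölder's inequality gives $\sum_jm_j^{2/p-1}k_j^{2\alpha}\le T^{1-2\alpha}K^{2\alpha}$. By Lemma 10,
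$$\mathcal E\le C\bigl(\eta Q^2T^{1-2\alpha}K^{2\alpha}+\eta^2\lambda^2+\eta T\epsilon^2\bigr)\le C\Bigl(\frac{(\kappa K/T)^{2\alpha}}\epsilon+\epsilon\Bigr).$$
Because $\alpha>\beta$, we have $\bigl(\frac\kappa T\log\frac T\kappa\bigr)^\alpha\le C(\kappa/T)^\beta\le C\epsilon$. Hence $\mathcal E\le C\bar\epsilon_T$, and
$$G_{2T}\le C\bar\epsilon_T,\qquad\max_{T\le t\le2T}G_t\le2G_T+C\bar\epsilon_T.$$

In epochs with $\epsilon_T>1$, which include the first, $G_t\le2\le2\bar\epsilon_T$ holds trivially. The sequence $\bar\epsilon_t$ varies by a bounded factor on $[T/2,2T]$. Using the previous epoch to bound $G_T$, we obtain $G_{t+1}\le C\min\{1,\bar\epsilon_t\}$ for all $t$.

If $\delta_0=\delta$, then $\bar\epsilon_t\le2\epsilon_t$, which proves (i). If $\delta_0=1$, then $(\kappa/t)^\beta\le\epsilon_t\le2(\kappa/t)^\beta$ for $t\ge\kappa$. This proves (ii), which is trivial for $t<\kappa$. ∎

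## Appendix D. Proof of Theorem 2

We follow the first-crossing argument of PTJ (Proposition 17). When $\sigma<1$, the constants may also depend on $\sigma$.

We may assume $b_N\le\min\{1,\sigma\}/32$, since otherwise the claim is immediate. Put $\mu=8b_N\le1/4$ and $\pi=(2\mu/\sigma)^q\le1/4$. Then $\pi\le Cb_N^q/\kappa$.

Let $Y_t$ be i.i.d. Bernoulli$(\pi)$. For $z\in[0,3/4]$, take
$$f_z(x)=\tfrac12(x-z)_+^2-\mu x,\qquad g_t=(x_t-z)_+-\mu Y_t/\pi.$$
The minimizer is $z+\mu\le1$. The noise is centered, with $p$th moment at most $2\mu^p\pi^{1-p}\le\sigma^p$. The gap is at least $\mu(z-x)$ for $x\le z$, and it equals $(x-z-\mu)^2/2$ for $x\ge z$.

Let $\xi_t$ be the iterates obtained by feeding the rule $-\mu Y_t/\pi$, and put $\bar\xi_t=\max_{i\le t}\xi_i$. With a common seed, this run agrees with the run on $f_z$ up to and including the first iterate above $z$.

If $\bar\xi_{N+1}\le1/2$, the run on $f_{3/4}$ has $G_{N+1}\ge\mu/4>b_N$. Since the rule is idle,
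$$(1-\pi)^N\le\mathbb P\{\bar\xi_{N+1}\le1/2\}\le\delta.$$
Hence $2\pi N\ge\log(1/\delta)$, and so
$$\bigl(\kappa\log(e/\delta)/N\bigr)^\alpha\le Cb_N.\tag{10}$$

Now fix $z\in[0,1/2]$. With probability at least $1-2\delta\ge1/2$, both $\bar\xi_{N+1}>1/2$ and the envelope holds on $f_z$. On that event, some $t\le N$ satisfies
$$\bar\xi_t\le z<\bar\xi_{t+1}\le z+\mu+\sqrt{2b_t}.$$
This forces $Y_t=1$. For a given $t$, the set of such $z$ therefore has length at most $Y_t(\mu+\sqrt{2b_t})$. Integrating over $z$ gives
$$\frac14\le\pi\sum_{t\le N}\bigl(\mu+\sqrt{2b_t}\bigr)\le C\,\frac N\kappa\,b_N^q\sqrt{A\varepsilon_N(\delta)}.\tag{11}$$
The second step uses $\mu\le\sqrt{2b_N}$ and $\varepsilon_t\le(N/t)\varepsilon_N$.

If $(\kappa/N)^\beta\ge\varepsilon_N/2$, then $\kappa/N\ge(\varepsilon_N/2)^{q+1/2}$, and (11) proves the theorem. Otherwise (10) proves it. ∎

The proof uses only that $\bar\xi_t$ does not increase on a zero gradient. After a reflection if necessary, it therefore also covers the larger class in PTJ's Definition 20.

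## Appendix E. Proof of Theorem 3

Clearly (b) implies (c). Constants in this appendix may depend on $p$, $h$ and $\delta$, and in E.2 also on the schedule.

### E.1 Sufficiency: (a) Implies (b)

In epoch $T$, write $b=b_T$ and use $\eta=1/(2Tb)\le1/2$ and $\lambda=Tb^{3/2}$. Then
$$\eta\lambda=\tfrac12\sqrt b,\qquad\lambda^{1-p}=b\,h(T)^{-(3p-1)/2}\le b.$$
By (a) and Cauchy condensation, $\sum_t\eta_t\lambda_t^{1-p}<\infty$. Since $\eta_t\lambda_t$ is bounded, also $\sum_t\eta_t^2\lambda_t^{2-p}<\infty$.

*Radius.* We use Lemma 13 of PTJ. Under Assumption 2 with $\sigma=1$, it states that
$$\mathbb E_{t-1}\operatorname{clip}(g_t,\lambda_t)=A_t\nabla f(x_t)+\zeta_t,$$
with predictable $A_t\in[0,1]$ and $\|\zeta_t\|\le\lambda_t^{1-p}$. It also bounds the conditional variance of the clipped gradient by $(2\lambda_t)^{2-p}$.

An exact gradient step of size $\eta_tA_t\le1/2$ does not increase the distance to $x^\star$. So $P_t=\|x_t-x^\star\|^2$ satisfies the energy inequality with error $\eta_t(\operatorname{clip}(g_t,\lambda_t)-A_t\nabla f(x_t))$ and $w_t=x^\star-x_t+\eta_tA_t\nabla f(x_t)$.

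The centered parts of these errors are uniformly bounded and have summable conditional variances. The conditional means are summable as well. Lemma 8(a) and (b) give a constant $D\ge1$ such that $\sup_t\|x_t-x^\star\|\le D$ with probability at least $1-\delta/2$. It remains to analyze the confined run, for which $\Gamma=1+D$.

*Modulus.* Take $z=\log(4T/\delta)$ in Proposition 9, so that $K=O(\log T)$. For $\theta\le\lambda$,
$$\|u_t/\eta-\tilde g_t\|\le\lambda\mathbf 1\{\|g_t\|>\theta\}.$$
With $\theta=\lambda$, Lemma 8(a) and (c) give the modulus $C(k\lambda+mb)$.

We improve this when $\eta m\le K^2$ and $k\le K$, by taking $\theta=\lambda/K$. For large $T$,
$$m(\Gamma/\theta)^p\le\frac{\Gamma^pK^4}{\eta\lambda^p}\le2\Gamma^pK^4\sqrt b\le T^{-(\beta-\gamma)/3}.$$
A union bound over sets of $n$ rounds shows that the window contains $n$ or more gradients of norm above $\theta$ with conditional probability at most $T^{-n(\beta-\gamma)/3}$. A constant $n$ makes this at most $e^{-K-2}$. Lemma 8(c), used with $k+2$ and $y=n\lambda$, then allows $\omega(m,k)=C\lambda$ for these pairs $(m,k)$.

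*Conclusion.* The terms $k_j\lambda$ now occur only when $\eta m_j>K^2$. Therefore
$$\mathcal E\le C\Bigl(\eta^2\lambda^2+\eta^2\lambda^2\sup\sum_j\frac{k_j^2}{K^2}+\eta Tb^2\Bigr)\le Cb.$$
For large $T$ we also have $\eta T=1/(2b)\ge1$. Proposition 9, applied to consecutive epochs, gives $G_{t+1}\le Cb_t$ beyond a deterministic time, with total failure probability at most $\delta/2$. The bound $G_t\le D^2/2$ covers the earlier times. ∎

### E.2 Necessity: (c) Implies (a)

Let $B_t=C_0b_t$ be a $\delta$-envelope. Replacing $(\eta_t,\lambda_t)$ by $(\eta_t\min\{1,\lambda_t\},\max\{1,\lambda_t\})$ does not change the response to a gradient that is zero or has norm at least $1$. The arguments below use only such gradients, so we assume $\lambda_t\ge1$.

Call round $t$ *wide* if $\eta_t\lambda_t\ge2\sqrt{B_t}$. Put
$$w_t=\eta_t^pb_t^{(1-p)/2},\qquad W_N=1+\sum_{t\le N}w_t,\qquad S_N=\sum_{t\le N}\eta_t.$$

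*Wide rounds contribute little.* Take $f(x)=x^2/2$ and $x_1=0$. In a wide round, let $A_t=\max\{1,2\sqrt{B_t}/\eta_t\}\le\lambda_t$. Add independent noise equal to $\pm A_t$ with probability $A_t^{-p}/2$ each, and zero otherwise. Add no noise in the other rounds.

The first nonzero noise produces $G_{t+1}\ge2B_t$. Hence $\prod_{\rm wide}(1-A_t^{-p})\ge1-\delta>0$. It follows that every $A_t$ exceeds $1$ and that $\sum_{\rm wide}A_t^{-p}<\infty$. As $b_t$ is bounded,
$$\sum_{t\text{ wide}}w_t<\infty.\tag{12}$$

*The other rounds cause drift.* Choose $t_0$ with $96\sup_{t\ge t_0}\sqrt{B_t}<(1-\delta)/2$. Let $\pi_t=(2\lambda_t)^{-p}/16$ if $t\ge t_0$ is not wide, and let $\pi_t=0$ otherwise. Fix $N$ and put
$$d_t=\eta_t\lambda_t\pi_t,\qquad V_N=1+\sum_{t\le N}d_t,\qquad\mu=\min\Bigl\{\frac1{16},\frac{(1-\delta)V_N}{8S_N}\Bigr\}.$$
Take $x_1=0$ and $f'(x)=-\min\{\mu,(1-x)_+\}$, which has the minimizer $1$. The oracle returns
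$$g_t=\begin{cases}-1&\text{with probability }|f'(x_t)|,\\-2\lambda_t&\text{with probability }\pi_t,\\+1&\text{with probability }2\lambda_t\pi_t,\\0&\text{otherwise.}\end{cases}$$
It is unbiased and has $\mathbb E_{t-1}|g_t|^p\le3/16$. Its central $p$th moment is therefore below $1$.

Up to round $N$, the first outcome causes a nonnegative total displacement of mean at most $\mu S_N$. This displacement exceeds $V_N/4$ with probability at most $(1-\delta)/2$.

The displacement caused by the second and third outcomes in round $t$ has conditional mean $-d_t$. Its conditional second moment is at most $3\eta_t\lambda_td_t\le6\sqrt{B_t}\,d_t$. By Chebyshev's inequality, the total exceeds its mean by more than $V_N/4$ with probability less than $(1-\delta)/2$.

So $1-x_{N+1}\ge V_N/2$ with probability greater than $\delta$. On this event,
$$G_{N+1}\ge\mu V_N/2-\mu^2/2\ge\mu V_N/4.$$
Hence $B_N\ge\mu V_N/4$. Since $B_N\to0$, this gives $V_N^2\le Cb_NS_N$ for large $N$.

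When $\pi_t>0$, the inequality $\eta_t\lambda_t<2\sqrt{B_t}$ gives $w_t\le Cd_t$. Together with (12), this yields $W_N\le CV_N$. Thus, for large $N$,
$$W_N^2\le Cb_NS_N.\tag{13}$$

*Summation.* Put $a=(p-1)/2$, so that $\eta_t=(w_tt^a)^{1/p}(b_t/t)^{1/(2q)}$. Since $h$ is nondecreasing, $\sum_{t\le N}\sqrt{b_t/t}\le C\sqrt{Nb_N}$. Hölder's inequality gives
$$S_N^p\le C(Nb_N)^a\sum_{t\le N}w_tt^a.$$
Raise (13) to the power $p$ and use $b_N^{p+a}=N^{-2a}h(N)^{(3p-1)/2}$. Since $W_N^{2p}\ge W_t^2$ for $t\le N$, we obtain, for large $N$,
$$\frac1{N\,h(N)^{(3p-1)/2}}\le CN^{-1-a}\sum_{t\le N}\frac{w_tt^a}{W_t^2}.$$
The sum of the right side over $N$ is at most
$$C\sum_t\frac{w_t}{W_t^2}\le C\sum_t\Bigl(\frac1{W_{t-1}}-\frac1{W_t}\Bigr)\le C.$$
This proves (a). ∎

## Appendix F. Proofs of the Fixed-Time Bounds

### F.1 Proof of Theorem 4

We analyze the confined run with $D=2$, so that $\mathbb E_{t-1}\|g_t\|^p\le3^p$. Fix an epoch $T$ and write
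$$\psi=\psi_T(\delta)=(T\theta^\alpha)^{-\alpha},\qquad d_t=\|u_t\|,\qquad v_t=(3\eta_t)^p\Delta^{2-p}.$$
Substitution shows that $v_t=v:=\Delta/(\Lambda T)$ in slow rounds and $v_t=\bar v$ in fast rounds. It also gives
$$v=3\psi\Delta\eta,\qquad v_t\le3\psi\eta_t,\qquad\eta\le\bar\eta\le\tfrac13(T\theta)^{-1/p}\le\tfrac13.\tag{14}$$

Put $M_t=u_t-\mathbb E_{t-1}u_t$ and $Y_t=e_t-M_t$. The moment bound gives
$$\mathbb E_{t-1}d_t^2\le v_t,\qquad\|Y_t\|\le v_t/\Delta,\qquad\|M_t\|^2+\mathbb E_{t-1}\|M_t\|^2\le2d_t^2+3v_t.\tag{15}$$

*The counter is usually zero.* Fix $n\in(T,2T]$, reading $Z_{2T}$ before the reset. While the counter is positive, its conditional drift is at most $-3/4$. By optional stopping and Markov's inequality, given $\mathcal F_s$, it is positive at all of the times $s+1,\dots,n$ with probability at most $4Z_{s+1}/(3(n-s))$.

On $\{Z_s=0\}$ we have $\mathbb E_{s-1}Z_{s+1}\le v/(4\bar v)=\theta/(4\Lambda)$. Summing over the last zero $s$ before $n$ gives
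$$\mathbb P\{Z_n>0\}\le\sum_{j=1}^T\frac\theta{3\Lambda j}\le\frac\theta9.$$
Call $n$ *settled* if $\theta>\delta$ or $Z_n=0$. Each fixed $n$ is settled with probability at least $1-\delta/9$.

*A common event.* Put $k=5\ell$. For $T\le s<n\le2T$, let sums run over $s\le t<n$, and write $\tau=\tau(s,n)=\sum\eta_t$ and $V=\sum v_t$.

Applying Lemma 8(a) twice from each $s$ gives, for all $s<n$,
$$\sum d_t^2\le2V+k\Delta^2,\qquad\sum d_t^2\,\mathbf 1\{d_t^2<4\bar v\}\le2V+4k\bar v.\tag{16}$$
We also apply Lemma 8(b) to two kinds of energies:

- the energy of Lemma 7(a) from time $T$, with $\rho=5k/\Lambda$;
- the energy of Lemma 7(b) from each time $s$ at level $c=G_s$, with $\rho=C_1k\sqrt{\psi i}$ for $i=1,\dots,2T$, where $C_1$ is a sufficiently large absolute constant.

There are at most $5T^2$ exceptional events per epoch, each of probability at most $(\delta/(eT))^5$. Their total probability over all epochs is below $\delta/20$. We work outside them.

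*Fast rounds add little bias.* Let $s_0\le s$ be the last time in the epoch with $Z_{s_0}=0$. Let $n_{\rm f}$ and $n_{\rm s}$ count the fast and slow rounds in $[s_0,n)$. The counter recursion and (16) give
$$4\bar vn_{\rm f}\le\sum_{s_0\le t<n}d_t^2\le2(\bar vn_{\rm f}+vn_{\rm s})+k\Delta^2.$$
Hence $V\le\bar vn_{\rm f}+vn_{\rm s}\le2vn_{\rm s}+k\Delta^2$. Moreover, $n_{\rm s}\le\min\{T,1+\tau/\eta\}$ and $\tau\ge\eta$. By (14),
$$V/\Delta\le\min\{2/\Lambda,\,12\psi\tau\}+k\Delta.\tag{17}$$
We also have $V\le3\psi\tau$. Combining the two bounds,
$$V/\Delta\le\min\{2,12\psi\tau\}+\min\{k\Delta,3\psi\tau/\Delta\}\le C\sqrt{k\psi\tau}.\tag{18}$$

*Radius.* By (15)–(17) and $\Delta\le1/\Lambda$, the two sums in (5) are at most $23k/\Lambda^2$ and $3k/\Lambda$. So (5) holds with $\rho=5k/\Lambda$. The square root of the energy of Lemma 7(a) therefore grows by at most $8\rho=2/(5\ell^2)$ during the epoch.

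The sum of $\ell^{-2}$ over all epochs is at most $1+1/\log2<5/2$. By induction over epochs, this energy stays below $4$. Thus the confined run equals the true run, and
$$\min_{T<t\le2T}G_t\le\frac2{\eta T}=6\Lambda\psi.\tag{19}$$

*The gap at a settled time.* Let $n$ be settled. We claim that, for all $s<n$,
$$\sum d_t^2\le C\psi(\tau+k).\tag{20}$$
If $\theta>\delta$, then $\Delta^2\le T^{-\beta}=\psi$, and (16) gives the claim.

If $Z_n=0$, then $\sum\lfloor d_t^2/(4\bar v)\rfloor$ is at most the number of fast rounds in $[s,n)$. So the terms with $d_t^2\ge4\bar v$ sum to at most $8V$. The remaining terms are controlled by (16) and $\bar v\le\psi$. This proves (20).

By (15), (18) and (20), condition (5) holds with $\rho=C_1k\sqrt{\psi i}$ for $i=\lceil1+\tau\rceil\le2T$. Hence
$$\operatorname{dist}(x_n,X_{G_s})^2+2\sum\eta_t(G_{t+1}-G_s)_+\le Ck^2\psi(1+\tau).\tag{21}$$

If $\tau\le1$, then (3) and (21) give $G_n\le2G_s+Ck^2\psi$. If $\tau>1$, the rounds $t$ with $\tau(t+1,n)\le\tau/2$ have total step size at least $\tau/2$. By (21), some $s'\in(s,n]$ then satisfies $\tau(s',n)\le\tau/2$ and $G_{s'}\le G_s+Ck^2\psi$. At most $1+\log_2T\le k$ such halvings reach the first case. Therefore
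$$G_n\le2\min_{T\le s\le n}G_s+Ck^3\psi.\tag{22}$$

*Conclusion.* Let $T\le t<2T$. With probability at least $1-\delta/20-2\delta/9$, the common event holds, $t+1$ is settled in epoch $T$, and, if $T\ge2$, time $T$ is settled in epoch $T/2$.

Then (19) and (22) in epoch $T/2$ give $G_T\le C\ell^3\psi_{T/2}(\delta)$. For $T=1$, use $G_1\le1/2$ instead. Applying (22) in epoch $T$ and using $\psi_{T/2}\le2\psi_t$ completes the proof. ∎

### F.2 Proof of Theorem 5

Since $\psi_N\le1$, we may assume that $\epsilon$ is below any fixed constant depending on $p$. Put
$$b_t=\epsilon\sqrt{N/t},\qquad a=\min\{\sqrt\epsilon,\ \epsilon\delta^{-\alpha}\}\ge\epsilon,\qquad a_j=16^{-j}a.$$
Let $J\ge0$ be the largest integer with $32^J\le a/\epsilon$.

*The instance.* Let $H_c$ be the Huber function with $H_c(0)=0$ and $H_c'(y)=\operatorname{clip}(y,c)$. It satisfies $H_c(y)\ge c|y|-c^2/2$. In coordinates $x=(y_*,y_0,\dots,y_J)$, take $x_1=0$ and
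$$f(x)=H_{4\epsilon}(y_*-1)+\sum_{j=0}^JH_{a_j}(y_j).$$
This function is convex and $1$-smooth, with $f^\star=0$ and minimizer at distance $1$.

Let $c_1=264^{1/(p-1)}$. Independently, each round has type $*$ with probability $\pi_*=c_1\epsilon^q$, type $j$ with probability $\pi_j=c_1(8^{-j}a)^q$, and no type otherwise. For small $\epsilon$, the probabilities of the types sum to at most $1/16$. Also $\pi_j\ge\pi_*$, because $8^j\le a/\epsilon$.

With a fresh uniform sign $\zeta$ and coordinate vectors $\mathbf e_*,\mathbf e_j$, the oracle returns
$$g=\begin{cases}\pi_*^{-1}H_{4\epsilon}'(y_*-1)\,\bigl(\mathbf e_*+\zeta\sum_j2^{-j}\mathbf e_j\bigr)&\text{on type }*,\\[2pt]\pi_j^{-1}H_{a_j}'(y_j)\,\mathbf e_j&\text{on type }j,\\[2pt]0&\text{otherwise.}\end{cases}$$
It is unbiased, and
$$\mathbb E\|g\|^p\le c_1^{1-p}\Bigl(8^p+\sum_j2^{-jp}\Bigr)\le\frac14.$$
So Assumption 2 holds with $\sigma=1$.

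*Required progress.* Let $D_t=\min\{1,|y_{*,t+1}-y_{*,t}|\}$. It vanishes unless round $t$ has type $*$. If $y_{*,N+1}\le1/2$, then $G_{N+1}\ge2\epsilon-8\epsilon^2>\epsilon$. Hence $\sum_{t\le N}\mathbb ED_t\ge(1-\delta)/2\ge3/8$.

The first $N_0=\lfloor1/(8\pi_*)\rfloor$ rounds contribute at most $1/8$. Therefore
$$\sum_{N_0<t\le N}\mathbb ED_t\ge\frac14.\tag{23}$$

*Long steps are rare.* Put $z_{j,t}=5\cdot32^jb_t/a$, and for $j\le J$ put $m_j=\lfloor1/(8\pi_j)\rfloor$. We claim that every interval of rounds $I\subset[2,N]$ of length at most $m_j$ satisfies
$$\sum_{t\in I}\mathbb P\{D_t>z_{j,t}\}\le2\delta.\tag{24}$$

Suppose $D_t>z_{j,t}$. Since the rule is gradient-only, coordinate $j$ moves by more than $2^{-j}z_{j,t}=5b_t/a_j$. As $a_j^2\le\epsilon\le b_t$, we have $H_{a_j}(y_j)>2b_t\ge b_{t-1}$ either before or after this step.

In the first case, $G_t>b_{t-1}$ and round $t$ has type $*$. These events are independent, so this case has probability at most $\pi_*\delta$. Its total over $I$ is at most $\delta/8$.

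For the second case, let $E_t$ be the event that round $t$ has type $*$ and $H_{a_j}(y_{j,t+1})>b_t$. Let $E_t'\subset E_t$ require in addition that no later round of $I$ has type $*$ or $j$. Then
$$\mathbb P(E_t')\ge(1-2\pi_jm_j)\,\mathbb P(E_t)\ge\tfrac34\,\mathbb P(E_t).$$
The events $E_t'$ are disjoint. On each of them, coordinate $j$ stays fixed through round $n=\max I$, so $G_{n+1}>b_n$. Hence $\sum_{t\in I}\mathbb P(E_t)\le4\delta/3$, which proves (24).

Since $m_j\le N_0$, the intervals $(im_j,(i+1)m_j]$ with $i\ge1$ cover all $t>N_0$. The sequence $b_t$ is decreasing, with $\sum_{t\le N}b_t\le2N\epsilon$. So (24) gives
$$\sum_{N_0<t\le N}b_t\,\mathbb P\{D_t>z_{j,t}\}\le2\delta\sum_{i\ge1:\ im_j<N}b_{im_j}\le\frac{4\delta N\epsilon}{m_j}\le64\,\delta N\epsilon\,\pi_j.\tag{25}$$

*Total progress.* Since $z_{J+1,t}\ge1$,
$$D_t\le z_{0,t}\mathbf 1\{\text{round }t\text{ has type }*\}+\sum_{j=0}^Jz_{j+1,t}\mathbf 1\{D_t>z_{j,t}\}.$$
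We have $\pi_j\le c_1a^q64^{-j}$ because $q\ge2$, and $\delta a^q\le\epsilon^q$ by the choice of $a$. From (23) and (25),
$$\frac14\le\frac{CN\epsilon}a\Bigl(\pi_*+\delta\sum_j32^j\pi_j\Bigr)\le\frac{CN\epsilon^{q+1}}a=CN\max\bigl\{\epsilon^{q+1/2},\ \epsilon^q\delta^\alpha\bigr\}.$$
Therefore $\epsilon\ge c_p\min\{N^{-\beta},N^{-\alpha}\delta^{-\alpha^2}\}$. ∎
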